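# The Horizon Cost of Learning Adherence Is log* H

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that advises a human must learn how often its advice is followed. In the model of Chen, Li, Sun and Wang, the environment may be known and vary over the $H$ steps of an episode, while the $d=SA$ unknown adherence levels stay fixed. We ask whether a number of episodes independent of $H$ suffices to learn advice that is $\epsilon$-optimal per step, as it does in a completely unknown stationary MDP. It does not, even with six states and two unknown adherence levels. As $H\to\infty$, the minimax number of episodes is $\Theta(d\log^*H/\epsilon)$ with universal constants, where $\log^*H$ is the number of logarithms needed to bring $H$ down to $1$. For every horizon, it is
$$\tilde\Theta\left(\frac d{\epsilon^2}+\frac d\epsilon\min\{\log H,\ d+\log^*H\}\right),$$
where the hidden factors are polylogarithmic in $d/\epsilon$ and do not involve $H$. The upper bound rests on a variation inequality for martingales that take few values at each time.

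## 1 Introduction

Advice helps only to the extent that people follow it. Chen et al. (2024) model this by an **adherence level** $\theta(s,a)$, the probability that a human in state $s$ takes a recommended action $a$. The machine may also **defer** and let the human act alone. In their partially known environment, everything except $\theta$ is given.

This setting combines two features that are usually studied separately. The dynamics may change at every step, but the unknown parameter does not. Chen et al. use the second feature to save a factor of $H$ over generic algorithms. When accuracy is measured per step, their bound depends on $H$ only through logarithms. It is natural to ask whether any dependence is needed. Does the same human become harder to learn about when the task is longer?

One might expect not, since longer episodes offer more chances to observe the human. However, an environment can withhold those chances until the machine has shown that it knows $\theta$ accurately. The machine must then climb a ladder on which each rung supplies the data needed for the next. The number of states limits the length of this ladder. With few states, checking an estimate to precision $\eta$ takes exponentially many observations in a power of $1/\eta$, and the machine sees all of them. Its precision therefore grows like a tower of exponentials, and about $\log^*H$ rungs fit into an episode for each unknown. We prove both halves of this picture.

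### 1.1 Related Work

**Adherence-aware advice.** Grand-Clément and Pauphilet (2022) study planning under partial adherence, and Jacq et al. (2022) study a defer action. The learning problem considered here is due to Chen et al. (2024). In our normalization their bound is $S^2A/\epsilon^2$ times logarithmic factors that include $H$, and it is stated for $\epsilon\le1/H$. They give no lower bound. Our main interest is the opposite regime, in which $\epsilon$ is fixed and $H$ grows.

**Horizon-free reinforcement learning.** Following a question of Jiang and Agarwal (2018), Li et al. (2021) and Zhang et al. (2022) showed that stationary tabular MDPs can be learned with no dependence on $H$. Zhou et al. (2026) obtain the $H$-free bound $\tilde O(SA/\epsilon^2+S^8A^3/\epsilon)$. Our lower bound shows that this independence fails once a known time-varying layer is composed with the unknown stationary one. Bounds for linear mixture MDPs, such as that of Zhou and Gu (2022), retain logarithms of $H$. Y. Chen (2026) separates stationary MDPs from contextual bandits by a slowly growing factor, using more states than time steps. Our separation holds with the number of states fixed.

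**Testing with finite memory.** Cover (1969) tested the bias of a coin with a time-varying finite automaton that looks for long runs. Our hard instances use such tests, which are also the tribes functions of Ben-Or and Linial (1985). Conversely, Brody and Verbin (2010) and Steinberger (2013) show that read-once branching programs of constant width and length $n$ cannot detect a bias below $1/\mathrm{polylog}(n)$; see also Chattopadhyay et al. (2018). These coin theorems motivated our Lemma 1. Their bounds involve the program length, which here is $H$, whereas we need a bound in terms of the observations actually made. Zhou et al. (2026) prove a related deviation bound for optimal values of stationary MDPs, using monotonicity in time.

We make two contributions.

First, we show that learning adherence is not horizon-free. We identify two obstructions, which cost $\Omega(SA\log^*H/\epsilon)$ and $\tilde\Omega(S^2A^2/\epsilon)$ episodes at long horizons.

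Second, we give an algorithm that matches both. This determines the sample complexity at every horizon, up to logarithms of $SA/\epsilon$.

## 2 Model Setup

We use the model of Chen et al. (2024). There are $S$ states, $A\ge2$ actions, a horizon $H\ge4$ and a fixed initial state. The transitions $p_h(s'|s,a)$, rewards $r_h(s,a)\in[0,1]$ and human policy $\pi^{\mathtt H}_h(a|s)$ may depend on the step $h$.

At each step the machine defers or advises an action. If it defers, the human follows $\pi_h^{\mathtt H}$. If it advises $a$ in state $s$, the human takes $a$ with probability $\theta(s,a)$, and otherwise samples from $\pi_h^{\mathtt H}(\cdot|s)$ conditioned on avoiding $a$. When $\pi_h^{\mathtt H}(a|s)=1$, advising $a$ counts as deferring. The machine observes the states and the human's actions.

Let $\Pi$ be the set of deterministic Markov advice policies. Write $V^\pi$ for the expected total reward of $\pi$, and $V^*=\max_{\pi\in\Pi}V^\pi$.

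**Coins.** We call each pair $i=(s,a)$ a *coin* with bias $\theta_i$, and put $d=SA$. Advising $a$ at $s$ *flips* this coin, and the machine sees the outcome. We write $\mathrm{kl}$ for the Bernoulli relative entropy. Logarithms are natural, and $c,C$ denote positive universal constants.

## 3 The Learning Problem

The learner knows $p$, $r$ and $\pi^{\mathtt H}$, but not $\theta$. This is the environment $\mathcal E_1$ of Chen et al. The learner may randomize and may adapt within episodes. Let $T^*=T^*(S,A,H,\epsilon)$ be the least number of episodes with which some learner, on every instance, returns a policy $\pi\in\Pi$ satisfying
$$V^\pi\ge V^*-\epsilon H$$
with probability at least $0.9$.

### 3.1 Main Results

We give the results informally here and precisely in Section 4.

**Theorem 1 (upper bound, informal).** Algorithm 1 needs $O(d\log^*H/\epsilon)+\tilde O(d/\epsilon^2+d\min\{d,\log H\}/\epsilon)$ episodes.

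**Theorem 2 (lower bound, informal).** Each of these three terms is necessary.

**Corollary 1.** *Let $S\ge6$, $A\ge3$ and $\epsilon\le1/64$. Then*
$$\frac{c\,SA}{\epsilon}\le\liminf_{H\to\infty}\frac{T^*}{\log^*H}\le\limsup_{H\to\infty}\frac{T^*}{\log^*H}\le\frac{C\,SA}{\epsilon}.$$
*For every $H\ge4$, $T^*$ is within a factor $\mathrm{polylog}(d/\epsilon)$ of $d/\epsilon^2+(d/\epsilon)\min\{\log H,\,d+\log^*H\}$.*

Thus the cost of the horizon grows like $\log H$ until $H$ is roughly exponential in $SA$, and like $\log^*H$ afterwards.

For $S=6$ and $A=3$, the hard instances have two unknown adherence levels. The monotonicity that comes from the defer option shows that one would not be enough.

**Proposition 1.** *Suppose that all unknown entries of $\theta$ equal a single unknown number, and that $\theta(s,a)\ge\pi_h^{\mathtt H}(a|s)$ for all $s,a,h$. Then $O(\epsilon^{-3}\log(2/\epsilon))$ episodes suffice, whatever $S$, $A$ and $H$ are.*

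## 4 Algorithms and Analyses

### 4.1 Exploration with stopped episodes

The following inequality limits how much a process with few states can amplify a small bias.

Consider a martingale $(X_h)$ on a finite filtered space with trivial initial $\sigma$-field, stopped at a bounded stopping time $\tau\ge1$. Say that it has *width at most $w$* if there are deterministic sets $\mathcal V_h$ of size at most $w$ such that $X_h\in\mathcal V_h$ whenever $0<h<\tau$.

**Lemma 1.** *If $X$ takes values in $[0,1]$ and has width at most $w$, then for every $\eta\in(0,1]$,*
$$\mathbb E\sum_{h<\tau}\big(|X_{h+1}-X_h|-\eta\big)_+\ \le\ F_w(\eta):=\big(Cw^4\log(e/\eta)\big)^w.$$

The length of the martingale does not appear. As a consequence, a coin whose rarer outcome has been seen $K$ times can be trusted in episodes where that outcome occurs about $\exp(K^{1/(16S)})$ times. We express such limits through random stopping.

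**Clocks.** A *clock* is attached to a coin and has a rate in $[0,1]$. Just before each flip, the coin's clocks are tried in a fixed order, and each rings independently with probability equal to its rate. The first ring stops the episode. For a set $E$ of clocks, let $P^\pi_\vartheta(E)$ be the probability that a clock in $E$ stops the episode under policy $\pi$ and adherence $\vartheta$. Clocks are used only in planning and analysis. Real episodes run to the end.

**Parameters.** Put
$$L=\log\frac{20d}{\epsilon\delta},\qquad R=\lfloor\log_2d\rfloor+1,\qquad \zeta=\frac{\epsilon}{20(R+1)},\qquad \alpha=\frac1{16S},$$
$$K_0=e^{C_0SL},\qquad \Lambda=C_1L,\qquad B=\lceil C_2dL/\zeta\rceil,$$
where $C_0,C_1,C_2$ are large universal constants, chosen in that order.

Let $N_i$ be the number of flips of coin $i$ so far and $\hat\theta_i$ their mean, taken to be $0$ if $N_i=0$. Set $\hat v_i=\min\{\hat\theta_i,1-\hat\theta_i\}$ and $K_i=N_i\hat v_i$. Coins receive *base clocks* as follows.

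| Type | Condition | Rate $\kappa_i$ |
|---|---|---|
| silent | $K_i=0$ | no clock |
| young | $1\le K_i<K_0$ | $\min\{1,16\Lambda/N_i\}$ |
| old | $K_i\ge K_0$ | $\hat v_i\exp(-K_i^\alpha)$ |

If $\log H<d$, we instead classify coins with $K_i=0$ as young, with rate $1$ when $N_i=0$.

Let $\mathsf Y$ and $\mathsf O$ be the sets of young and old base clocks, and write $\hat P=P_{\hat\theta}$. A *surprise* is an outcome of a silent coin that has probability zero under $\hat\theta$. Let $n_i$ denote the number of flips of coin $i$ in a given episode.

The second ingredient is an exploration design in the spirit of Kiefer and Wolfowitz (1960). It raises many counts to their required sizes at once, which avoids up to $\log H$ successive doublings.

**Lemma 2.** *Fix $\hat\theta$, the base clocks and a nonempty set $U$ of coins. One can attach an additional clock, called a probe, of rate $\lambda_i\in(0,1]$ to each $i\in U$, and choose a distribution $\mu$ on $\Pi$, so that*
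$$\max_{\pi}\hat P^\pi(\text{probes})\le\zeta,\qquad \hat P^\mu(\text{probe }i)=\zeta/|U|\quad\text{whenever }\lambda_i<1.$$

> **Algorithm 1**
>
> 1. Compute $\hat\theta$, the types and the base clocks from all data. Discard any probes.
> 2. If $\max_\pi\hat P^\pi(\mathsf Y)>\zeta$, play a maximizer for one episode and go to step 1.
> 3. If $\max_\pi\hat P^\pi(\mathsf O)>\epsilon/20$, play a maximizer for one episode and go to step 1.
> 4. **Sweep.** Freeze $\hat\theta$, the types and the base clocks. Let $U$ contain all coins. For $r=1,\dots,R$, as long as $U\ne\emptyset$:
>    - Obtain $\mu_r$ and $(\lambda_i)_{i\in U}$ from Lemma 2, with probes only on $U$.
>    - Play $B$ episodes with policies drawn independently from $\mu_r$. If a surprise occurs, go to step 1.
>    - Remove from $U$ all coins for which $\lambda_i=1$, or for which $y_i=\min\{1,\lambda_in_i\}$ averaged at least $\zeta/(16|U|)$. Record their rates $\lambda_i$.
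> 5. **Estimation.** Play each $\mu_r$ for $\lceil B/\epsilon\rceil$ further episodes. If $\lambda_i<1$, let $\tilde\theta_i$ be the mean of the first $\lceil16L/(\epsilon\lambda_i)\rceil$ flips of coin $i$ in this step. Set any undefined entries arbitrarily. Return an optimal policy for $\tilde\theta$.

Steps 2 and 3 follow the principle of Brafman and Tennenholtz (2002): plan to leave the part of the model that is trusted.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 uses at most*
$$C\,\frac{d\log^*H}{\epsilon}+CL^3\left(\frac d{\epsilon^2}+\frac{d\min\{d,\log H\}}{\epsilon}\right)$$
*episodes, and for every $\pi\in\Pi$ the laws of an episode under $\theta$ and $\tilde\theta$ are within total variation distance $\epsilon/2$. In particular, the returned policy is $\epsilon H$-optimal.*

The exploration never uses the rewards, so the same estimate serves all bounded reward functions.

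### 4.2 Lower bounds

**Theorem 2.** *Let $S\ge6$, $A\ge3$, $H\ge4$ and $\epsilon\le1/64$.*

*(a) If $\log^*H\ge C\log^*d$, then $T^*\ge c\,d\log^*H/\epsilon$.*

*(b) In all cases, $T^*\ge c\,d/\epsilon^2+c\,d\min\{d,\log H\}/(\epsilon\log^2d)$.*

The hard instances have a human whose default action never changes, and they satisfy $\theta(s,a)\ge\pi_h^{\mathtt H}(a|s)$.

The two horizon-dependent bounds come from combination locks. The machine commits to a guess by choosing when to leave a waiting state, a device also used by Domingues et al. (2021). The environment then checks the guess one symbol at a time. In (a), the symbols are widely spaced digits of the adherence levels. In (b), they rank the coins by size.

**Scope.** These results concern sample complexity. Lemma 2 uses a fixed-point theorem, and we do not claim a polynomial running time. The $\log^*H$ term is tight up to constants as $H\to\infty$, while the other two terms are tight up to logarithms of $d/\epsilon$.

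## A Proofs

### A.1 Proofs for Section 3

**Proof of Corollary 1.** Combine Theorem 2 with Theorem 1 for $\delta=0.1$, halting the algorithm at its episode bound. When Theorem 2(a) does not apply, $d\log^*H/\epsilon$ is within a factor $C\log^*d$ of being dominated by $d/\epsilon^2$. ∎

**Proof of Proposition 1.** The unknown number $t$ ranges over a closed interval. For fixed continuation values, the gain from advising $a$ rather than deferring is $(\theta(s,a)-\pi_h^{\mathtt H}(a|s))g$. Here $g$ is the value of adherence minus the value of rejection.

Let $\pi_t$ be optimal for $t$, with ties broken toward deferring. Wherever it advises, $g>0$. Backward induction then gives $V^{\pi_t}(t')\ge V^*(t)$ for all $t'\ge t$. This is a version of the monotonicity in Grand-Clément and Pauphilet (2022) and Chen et al. (2024).

The function $V^*(t)$ is continuous. For each attainable level $j\epsilon H/2$, $j\ge0$, let $t_j$ be the least $t$ with $V^*(t)\ge j\epsilon H/2$. One of the $O(1/\epsilon)$ policies $\pi_{t_j}$ is $\epsilon H/2$-optimal. Estimate each of their values to within $\epsilon H/4$ by Hoeffding's inequality, and return the best. ∎

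### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $a>0$ write
$$\Gamma_a=\mathbb E\sum_{h<\tau}(|X_{h+1}-X_h|-a)_+,\qquad D_a=\mathbb E(|X_\tau-X_0|-a)_+,$$
and let $\Phi(a)=1152w^2\max\{0,\log(1/a)\}$. We prove by induction on $k\le w$ that every $[0,1]$-valued martingale of width at most $k$ satisfies
$$\Gamma_{(64w)^ka}\le\Phi(a)^kD_a\quad\text{for all }a>0.\tag{1}$$
Taking $k=w$ and $a=\eta/(64w)^w$ gives the lemma.

For $k=0$ we have $\tau=1$, and (1) is an equality. For the inductive step we cut the martingale into blocks, and each block into pieces of smaller width. A segment between stopping times, conditioned on the history at its start, is again a stopped martingale. Its *displacement* is the absolute difference of its endpoint values.

*Step 1: blocks.* A block starting at time $\sigma<\tau$ ends at $\tau\wedge n$, where $n$ is the first time with $\mathbb P(\tau>n\mid\mathcal F_\sigma)<1/2$. Each block is the last with conditional probability at least $1/2$.

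Let $M=\max_h|X_h-X_0|$. A displacement above $u$ forces $M>u/2$. After the first such block, at most two more blocks follow in expectation. So the expected number of blocks with displacement above $u$ is at most $3\mathbb P(M>u/2)$.

Doob's inequality for the submartingale $(|X_h-X_0|-a)_+$ gives $\mathbb P(M>u/2)\le4D_a/u$ for $u\ge4a$. Integrating over $4a\le u\le1$,
$$\mathbb E\sum_{\text{blocks}}(\text{displacement}-4a)_+\le12\max\{0,\log(1/a)\}\,D_a.\tag{2}$$

*Step 2: curves of small variation.* Condition on the start of one block. In Steps 2 and 3, the symbols $X$, $\tau$ and $D_a$ refer to this block. Thus $\tau\le n$ for a deterministic $n$, and $\mathbb P(\tau>h)\ge1/2$ for $h<n$. Put $D=\mathbb E|X_\tau-X_0|$ and $m=4w$.

Let $q_h$ be the quantile function of $X_h$. For $0<u<1$,
$$G_h(u):=\int_u^1(q_h-X_0)=\min_{x\in\mathbb R}\big\{(1-u)x+\mathbb E(X_h-X_0-x)_+\big\}.$$
By Jensen's inequality, $G_h(u)$ is nondecreasing in $h$. It starts at $0$, and taking $x=0$ shows that it is at most $D/2$. For $u\in\{0,1\}$ the integral vanishes. Hence each of the deterministic curves
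$$c_h^j=m\int_{(j-1)/m}^{j/m}q_h,\qquad j=1,\dots,m,$$
starts at $X_0$ and has total variation at most $mD$ in $h$.

For $0<h<n$, some $v_h\in\mathcal V_h$ has $\mathbb P(X_h=v_h)\ge1/(2w)=2/m$. Then $q_h=v_h$ on one of the $m$ intervals above, so $v_h=c_h^{j(h)}$ for some $j(h)$. Put $v_0=X_0$ and $j(0)=1$.

*Step 3: pieces.* Cut the block at every time $h<\tau$ with $X_h=v_h$. Each resulting piece avoids $v_h$ in its interior, so it has width at most $k-1$.

Give a piece starting at time $h$ the color $j(h)$. Extend each piece of color $j$ to the start of the next piece of that color, or to $\tau$ if there is none. By optional sampling, this does not decrease its conditional expected displacement. All endpoints of the extended pieces except the last lie on $c^j$. Their displacements therefore sum to at most $2mD+|X_\tau-X_0|$. Summing over colors,
$$\mathbb E\sum_{\text{pieces}}\text{displacement}\le3m^2D.\tag{3}$$

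Let $b=64wa=16ma$. We claim that
$$\mathbb E\sum_{\text{pieces}}(\text{displacement}-b)_+\le6m^2D_{4a}.\tag{4}$$
If $D>8a$, then $D\le2D_{4a}$, and (4) follows from (3). If $D\le8a$, every $v_h$ is within $mD\le b/2$ of $X_0$. Only the last piece then contributes, and it contributes at most $(|X_\tau-X_0|-b/2)_+$. Since $b/2\ge4a$, this proves (4).

Now apply the induction hypothesis to every piece with $b$ in place of $a$, and use $\Phi(b)\le\Phi(a)$. Sum using (4) and then (2). Since $12\cdot6m^2=1152w^2$, this gives (1). ∎

**Proof of Lemma 2.** On $\Delta(\Pi)\times[0,1]^U$, map $(\mu,\lambda)$ to the set of pairs $(\mu',\lambda')$ such that $\mu'$ maximizes $\hat P^{\mu'}(\text{probes})$ at rates $\lambda$, and $\lambda_i'$ is the projection onto $[0,1]$ of
$$\lambda_i+\zeta/|U|-\hat P^\mu(\text{probe }i).$$
The probabilities are linear in $\mu$ and polynomial in $\lambda$, so Kakutani's theorem gives a fixed point.

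At a fixed point $\lambda_i\ne0$, because a probe of rate zero never rings. It follows that $\hat P^\mu(\text{probe }i)\le\zeta/|U|$, with equality if $\lambda_i<1$. Sum over $i$ and use that $\mu$ is a maximizer. ∎

### A.3 Analysis of Algorithm 1

We use three elementary facts. First, the squared Hellinger distance is at most the relative entropy. For any event $E$ this gives
$$\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le\mathrm{KL}(P\|Q).\tag{5}$$
Second, a clock of rate $\kappa$ on coin $i$ is tried before every flip of that coin. In the stopped episode, therefore,
$$\kappa\,\mathbb E[n_i]\le\mathbb P(\text{this clock stops the episode}).\tag{6}$$
Third, the chain rule gives, for the laws of stopped episodes,
$$\mathrm{KL}(P^\pi_{\vartheta'}\|P^\pi_\vartheta)=\sum_i\mathbb E^\pi_{\vartheta'}[n_i]\,\mathrm{kl}(\vartheta'_i,\vartheta_i).\tag{7}$$
A coin with a clock of rate $1$ is never flipped and contributes nothing to (7).

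#### A.3.1 Confidence bounds and model comparison

Let $v_i=\min\{\theta_i,1-\theta_i\}$ and $x_i=N_iv_i$.

**Lemma 3.** *With probability at least $1-3de^{-L}$, the following hold for every coin and every $N_i\ge1$.*

1. *If $K_i\ge1$, then $x_i\ge e^{-L}$.*
2. *If $K_i<K_0$, then $x_i\le2K_0$ and $N_i\,\mathrm{kl}(\hat\theta_i,\theta_i)\le\Lambda$.*
3. *If $K_i\ge K_0$, then $K_i/2\le x_i\le2K_i$ and $|\hat\theta_i-\theta_i|\le K_i^{-1/4}\hat v_i$.*

*Proof.* Fix a coin, drop the index, and regard its flips as an i.i.d. sequence drawn in advance. The case $v=0$ is trivial. Except with probability $e^{-L}$, the less likely outcome does not occur while $x<e^{-L}$. This gives part 1, and also $N\,\mathrm{kl}(\hat\theta,\theta)\le2$ in that range.

The maximal Chernoff inequality states that
$$\mathbb P\big(\exists N\ge n:\ \mathrm{kl}(\hat\theta,\theta)\ge u/n\big)\le2e^{-u}.$$
Apply it on each range $2^je^{-L}\le x<2^{j+1}e^{-L}$, $j\ge0$, with $u=L+2\log(j+2)$. Except with further probability $2e^{-L}$, for all $N$,
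$$(\sqrt K-\sqrt x)^2\le N\,\mathrm{kl}(\hat\theta,\theta)\le C\big(L+\log\log(e+x)\big).$$
The first inequality is (5) applied to the two outcomes.

For large $C_0$, the right side is at most $\sqrt x/100$ whenever $x\ge K_0/2$. Thus $x\ge K_0/2$ implies $K/2\le x\le2K$. By monotonicity of the right side, $x<K_0/2$ implies $K<K_0$. Part 2 follows because $\log\log K_0=O(L)$.

If $K\ge K_0$, we get $N\,\mathrm{kl}\le\sqrt K/9$. Then (5) gives $|\hat\theta-\theta|\le2\sqrt{\hat v\,\mathrm{kl}}+\mathrm{kl}\le K^{-1/4}\hat v$. ∎

Put $\gamma=\zeta/100$.

**Lemma 4.** *Suppose that the estimates satisfy Lemma 3, and consider any family of clocks containing $\mathsf O$. Let $\vartheta$ equal $\theta$ on the old coins. Let $Z$ be a set of clocks such that every other coin with $\vartheta_i\ne\hat\theta_i$ has a clock in $Z$ whose rate is $1$ or at least $16\,\mathrm{kl}(\hat\theta_i,\vartheta_i)$. Then, under any mixture of policies and for every set $E$ of clocks,*
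$$\hat P(E)\le2P_\vartheta(E)+\tfrac18\hat P(Z)+3\gamma,\qquad P_\vartheta(E)\le2\hat P(E)+\tfrac18\hat P(Z)+3\gamma.$$

*Proof.* By linearity, fix $\pi\in\Pi$. Let $\theta'$ equal $\theta$ on the old coins and $\hat\theta$ elsewhere. We first show that
$$|P_{\theta'}(E)-\hat P(E)|\le\gamma\quad\text{for every }E.\tag{8}$$

Fix a parameter on the segment from $\hat\theta$ to $\theta'$. Reveal each step in three parts: the clocks, the flip, and the remaining randomness. The conditional probability of being stopped by $E$ is a martingale. Before the episode ends or is stopped, it depends only on the time, the state and possibly the current flip. Its width is therefore at most $2S$.

At a flip, let $g$ be the value of this martingale after adherence minus its value after rejection. Differentiating the backward recursion shows that the derivative of $P(E)$ in the bias of coin $i$ is $\mathbb E\sum_{\text{flips of }i}g$.

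Let $i$ be old, and put $\eta_i=\exp(-K_i^\alpha)$. By Lemma 3, the less likely outcome of a flip has probability at least $\hat v_i/2$. That outcome moves the martingale by at least $|g|/2$. Lemma 1 gives
$$\frac{\hat v_i}2\,\mathbb E\sum_{\text{flips of }i}\Big(\frac{|g|}2-\eta_i\Big)\le F_{2S}(\eta_i)\le(CS^4)^{2S}K_i^{1/8}.$$
The base clock has rate $\hat v_i\eta_i$, so $\hat v_i\eta_i\mathbb E[n_i]\le1$ by (6). Hence the derivative has absolute value at most $(4F_{2S}(\eta_i)+2)/\hat v_i$.

Integrate along the segment and use $|\hat\theta_i-\theta_i|\le K_i^{-1/4}\hat v_i$. The left side of (8) is at most $6d(CS^4)^{2S}K_0^{-1/8}$, which is at most $\gamma$ for large $C_0$.

Next, (6), (7) and (8) give
$$\mathrm{KL}(P_{\theta'}\|P_\vartheta)\le P_{\theta'}(Z)/16\le(\hat P(Z)+\gamma)/16.$$
By (5), each of $P_{\theta'}(E)$ and $P_\vartheta(E)$ is at most twice the other plus twice this divergence. Combine this with (8). ∎

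#### A.3.2 Proof of Theorem 1

We work on the event of Lemma 3. Conditional expectations below are taken given histories whose estimates satisfy that lemma.

Let $\theta^\circ$ equal $\hat\theta$ on the silent coins and $\theta$ elsewhere. Lemma 4 applies with $\vartheta=\theta^\circ$ and $Z=\mathsf Y$. A real episode can be coupled to agree with a $\theta^\circ$-episode unless a surprise occurs. So if $E$ consists of one clock of rate $\rho_i$ on each coin of a set $I$, then
$$P_{\theta^\circ}(E)\le\mathbb E_\theta[z],\qquad z=\min\Big\{1,\ \mathbf 1\{\text{surprise}\}+\sum_{i\in I}\rho_in_i\Big\},\tag{9}$$
where $z$ is computed from the real, unstopped episode.

Each coin causes surprises in at most two passes through the algorithm: once when it is first flipped, and once when it ceases to be silent. Thus at most $2d$ passes contain a surprise.

**Episodes in steps 2 and 3.** Lemma 4 gives $P_{\theta^\circ}(\mathsf Y)\ge\zeta/4$ for a policy played in step 2. In step 3 we know that $\hat P(\mathsf Y)\le\zeta$, and the lemma gives $P_{\theta^\circ}(\mathsf O)\ge\epsilon/80$. By (9), these are lower bounds on the conditional means of the corresponding variables $z$.

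For $z\in[0,1]$ we have $\mathbb Ee^{-z}\le e^{-\mathbb Ez/2}$. Ville's inequality therefore shows, for each of the two steps and except with probability $e^{-L}$, that at all times
$$\sum\mathbb E[z\mid\text{past}]\le2\sum z+2L.\tag{10}$$
Surprises contribute at most $2d$ to $\sum z$. It remains to bound $\sum\min\{1,\kappa_in_i\}$ for each coin.

*Old coins.* Suppose that an episode moves $x_i$ from $x$ to $x'$. By Lemma 3,
$$\kappa_in_i\le2(x'-x)e^{-x^\alpha/2}.$$
If $x'\le e^{x^\alpha/4}$, this is at most $2(1/x-1/x')$. Such terms sum to at most $1$.

Call the remaining episodes *leaps*, and put $u=x^{\alpha/2}$ and $u'=(x')^{\alpha/2}$. For large $C_0$ we have $u\ge(K_0/2)^{\alpha/2}\ge8/\alpha$. A leap therefore has
$$\log u'>\alpha u^2/8\ge u.$$
In particular $x'\ge2x$. Since $x'-x\le H$, every leap starts from $u\le x\le H$. Each leap exponentiates $u$, so there are at most $1+\log^*H$ leaps. By (10), step 3 uses $O((d\log^*H+L)/\epsilon)$ episodes.

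*Young coins.* We have $\min\{1,\kappa_in_i\}\le32\Lambda\log(1+n_i/N_i)$, and these logarithms telescope.

If $\log H\ge d$, a young coin has $e^{-L}\le x_i\le2K_0$. Bounding its last term by $1$, its total is $O(\Lambda\log(K_0e^L))=O(SL^2)$. By (10), step 2 uses $O(dSL^3/\epsilon)$ episodes, which is $O(d^2L^3/\epsilon)$.

If $\log H<d$, the total for a coin over the first $T$ episodes is $O(L\log(HT))$. There are no surprises in this case, so steps 2 and 3 precede all other episodes. Their number $T$ satisfies $T\le CdL^2\log(HT)/\epsilon$, and hence $T=O(dL^3\log H/\epsilon)$.

**The sweeps.** There are at most $2d+1$ sweeps, and only one if $\log H<d$. Each uses at most $RB=O(dL^3/\epsilon)$ episodes.

For large $C_2$, multiplicative Chernoff bounds give the following in every round without a surprise, except with total probability $6d^3e^{-4L}$:

- The probability of a surprise under $\mu_r$ is at most $\zeta/100$.
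- Every coin retained in $U$ has $\mathbb E_\theta[y_i]\le\zeta/(8|U|)$.
- Every coin removed with $\lambda_i<1$ has $\mathbb E_\theta[y_i]\ge\zeta/(32d)$.

Suppose that a fraction $f$ of $U$ is retained, and let $E$ be the set of their probes. Then $\hat P^{\mu_r}(E)=f\zeta$. Adding probes cannot increase the probability that a base clock stops the episode, so $\hat P^{\mu_r}(\mathsf Y)\le\zeta$. Lemma 4 and (9) give
$$f\zeta\le2\Big(\frac{f\zeta}8+\frac\zeta{100}\Big)+\frac\zeta8+3\gamma.$$
Thus $f<1/2$, and a sweep without surprises empties $U$.

**Coverage after the last sweep.** Give each coin a probe with its recorded rate, and keep the frozen base clocks. If a probe recorded in round $r$ stops the episode, it rang before any base clock. With only the clocks of round $r$ present, some probe would then also have stopped the episode. Hence, for every $\pi$,
$$\hat P^\pi(\text{any clock})\le\epsilon/20+\zeta+R\zeta=\epsilon/10.$$

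A silent coin with $\lambda_i<1$ now has $\lambda_iN_i\ge B\zeta/(16d)\ge16\Lambda$. There was no surprise, so it is still silent and its empirical mean is still $\hat\theta_i$. Lemma 3 gives $\mathrm{kl}(\hat\theta_i,\theta_i)\le\lambda_i/16$. We may therefore apply Lemma 4 with $\vartheta=\theta$ and with $E=Z$ the set of all clocks. This yields
$$P_\theta^\pi(\text{any clock})\le\epsilon/4\quad\text{for every }\pi.\tag{11}$$

**Estimation.** Step 5 uses $O(RB/\epsilon)=O(dL^3/\epsilon^2)$ episodes. Each coin with $\lambda_i<1$ has $\mathbb E_\theta[y_i]\ge\zeta/(32d)$ under the distribution that removed it. Since $\lambda_in_i\ge y_i$, it receives the required number of flips except with probability $e^{-4L}$. Chernoff's bound for those flips gives $\mathrm{kl}(\tilde\theta_i,\theta_i)\le\epsilon\lambda_i/16$ except with probability $2e^{-L}$.

Now keep only the probes, and fix $\pi$. Let $q$ and $\tilde q$ be the stopping probabilities under $\theta$ and $\tilde\theta$. By (11), $q\le\epsilon/4$. By (6) and (7),
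$$\mathrm{KL}(P_{\tilde\theta}\|P_\theta)\le\epsilon\tilde q/16.$$
Then (5) gives $\sqrt{\tilde q}\le\sqrt q+\sqrt{\tilde q}/4$, so $\tilde q\le\epsilon/2$. By Pinsker's inequality, the stopped episodes are within total variation distance $\epsilon/8$. The full episodes are therefore within $\epsilon/8+q<\epsilon/2$.

The failure probabilities sum to less than $\delta$, and the episode counts sum to the stated bound. Returns lie in $[0,H]$, so an optimal policy for $\tilde\theta$ is $\epsilon H$-optimal for $\theta$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 A common construction

There are five auxiliary states, called *menu*, *retry*, *pass*, *goal* and *dead*, and $S-5$ coin states. Goal and dead are absorbing. The unadvised human always takes action $0$. The only unknown coins are the pairs $(s,a)$ with $s$ a coin state and $a\ne0$. There are
$$d'=(S-5)(A-1)\ge\max\{2,d/9\}$$
of them. All other adherence levels are $1$.

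**Tests.** A test $(i,\ell,u)$ of coin $i=(s,a)$ consists of $u$ attempts, each lasting $\ell+1$ steps. An attempt starts at $s$. There, action $a$ stays at $s$, action $0$ leads to retry, and any other action leads to dead. The $\ell$-th consecutive use of $a$ leads to pass instead of $s$.

Retry waits for the next attempt, and leads to dead after the last one. Pass waits for the end of the test. The time index does all the counting, so no further states are needed. A test contains at most $u\ell$ flips of unknown coins.

**Programs.** A program is a sequence of tests, and passing all of them leads to goal. We assign one program to each possible guess $x$ of a secret $z$. The programs occupy disjoint time slots in the first half of the episode. At the first step of a slot, action $1$ at menu starts that slot's program. Otherwise menu stays at menu.

The episode begins at retry. Its first transition leads to menu with probability $8\epsilon$, and to dead otherwise. Call an episode that reaches menu a *trial*. The reward is $1$ at goal during the last $\lceil H/2\rceil$ steps, and $0$ elsewhere. Only $\theta$ depends on $z$.

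**Lemma 5.** *Suppose that program $z$ can always be passed with probability at least $3/4$. Suppose also that, for a random $z$, every learner reaches goal within its first $n$ trials with probability at most $1/4$. Then $T^*\ge n/(20\epsilon)$.*

*Proof.* An $\epsilon H$-optimal policy reaches goal in a trial with probability at least $3/4-\epsilon H/(8\epsilon\cdot H/2)=1/2$. Episodes that are not trials carry no information about $z$.

In $T$ episodes, there are at least $n$ trials with probability at most $8\epsilon T/n$. If there are fewer, append a trial that uses the output policy. The hypothesis then shows that the output is $\epsilon H$-optimal with probability at most $8\epsilon T/n+2\cdot\frac14$. This is at least $0.9$ only if $T\ge n/(20\epsilon)$. ∎

In both locks below, we compare the real process with an ideal one. Coupling them step by step bounds their total variation distance by the expected sum, in the ideal process, of the one-step discrepancies.

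#### A.4.2 Proof of part (a)

Form $P=\lfloor d'/2\rfloor$ pairs of coins $(b,+)$ and $(b,-)$. Any leftover coin has bias $1/2$. Put
$$J=\lfloor\tfrac12\log^*H\rfloor,\qquad m=PJ,\qquad M_1=100m^2,\qquad M_{k+1}=16^{M_k^2}.$$
The secret consists of $m$ independent uniform signs $z_{b,k}$, and
$$\theta_{(b,\pm)}=\frac12\pm\sum_{k=1}^J\frac{z_{b,k}}{M_k}.$$

Program $x$ has one test for each $(b,k)$, in lexicographic order. With $\sigma=x_{b,k}$, this test uses coin $(b,\sigma)$ and the parameters
$$t=\frac12+\sigma\sum_{j<k}\frac{x_{b,j}}{M_j},\qquad \ell=M_k^2,\qquad u=\lceil t^{-\ell}\rceil\le4^\ell.$$
It lasts at most $8^\ell$ steps. If the earlier signs of $x$ are correct, the tested bias is within $2/M_{k+1}$ of $t+x_{b,k}z_{b,k}/M_k$. Every test asks for a bias to be *large*, so the machine cannot imitate a different sign by deferring. This is why the coins come in pairs.

*The programs fit.* Their total length is at most $1+2^m(1+m8^{M_J^2})\le M_{J+1}/2$. Since $\log(M_{k+1}^3)\le M_k^3$,
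$$\log^*M_{J+1}\le J+\log^*(M_1^3)\le J+\log^*d+\log^*J+O(1).$$
This is less than $\log^*H$ when the constant in (a) is large. Hence $M_{J+1}\le H$.

*The correct guess succeeds.* Always advise the tested action. Each tested bias is at least $t+1/(2M_k)$. An attempt then succeeds with probability at least $t^\ell(1+1/(2M_k))^\ell\ge t^\ell M_k/2$. So a test fails with probability at most $e^{-M_k/2}$, and the program fails with probability at most $me^{-M_1/2}<1/4$.

*The ideal process.* Make three changes.

1. In test $(b,k)$, truncate the series for the tested bias after its $k$-th term. The discrepancy is at most $2\cdot8^\ell/M_{k+1}\le1/M_1$ per test.
2. Give bias $1/2$ to any other unknown coin flipped during a test. Each such flip leads to dead with probability $1/2$, so a trial has at most two of them in expectation. The discrepancy is at most $4/M_1$ per trial.
3. In the test of the first wrong sign, replace any transition to pass by a transition to dead. Whatever the advice, the tested action is taken with probability at most $t-1/M_k$ at each step. The discrepancy is at most $u(t-1/M_k)^\ell\le2e^{-M_k}\le1/M_1$ per trial.

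Over at most $m$ trials, the total discrepancy is at most $m(m+5)/M_1\le0.06$.

An ideal trial depends on $z$ only through its prefix up to the first sign that differs from the guess. The guess is fixed before any unknown coin is flipped in that trial. Reveal this prefix to the learner after each trial. The unrevealed signs remain independent and uniform, so a trial reveals at most two new signs in expectation.

Reaching goal requires all $m$ signs to be revealed. By Markov's inequality, this happens within $n=\lfloor m/12\rfloor$ trials with probability at most $1/6$. Since $1/6+0.06<1/4$, Lemma 5 gives $T^*\ge c\,d\log^*H/\epsilon$. ∎

#### A.4.3 Proof of part (b)

It suffices to prove the two terms separately.

**The term $d/\epsilon^2$.** This is the standard parallel-bandit argument, as in Dann and Brunskill (2015). The first step leads to a uniformly random coin state. From there, action $0$ leads to dead and every other action leads to goal, which pays $1$ per step. At each coin state, one independently and uniformly chosen nonzero action has adherence $1/2+\Delta$, where $\Delta=16\epsilon\le1/4$. The other nonzero actions have adherence $1/2$.

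Fix a coin state, and compare with the instance in which it has no special action. In that instance, the average coin at this state is flipped at most $T/d'$ times in expectation over $T$ episodes. Also $\mathrm{kl}(1/2,1/2+\Delta)\le4\Delta^2$. By Pinsker's and Jensen's inequalities, the output advises the special action at this state with probability at most $1/2+\sqrt{2\Delta^2T/d'}$.

If $T\le d'/(32\Delta^2)$, the expected fraction of wrongly advised states is thus at least $1/4$. An $\epsilon H$-optimal policy is wrong on a fraction at most $2\epsilon/\Delta=1/8$. Success with probability $0.9$ would make the expected fraction at most $1/8+0.1<1/4$. Hence $T^*\ge c\,d/\epsilon^2$.

**The second term.** If $d$ is bounded by a constant or $H<d^9$, this term is $O(d/\epsilon^2)$ and we are done. Otherwise put
$$m=\min\Big\{\Big\lfloor\frac{d'}2\Big\rfloor,\Big\lfloor\frac{\log H}{9\log d}\Big\rfloor\Big\},\qquad M=d^5,\qquad g=\lceil\log4m\rceil,\qquad Q=\Big\lfloor\frac{d'}{20g}\Big\rfloor\ge1.$$

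The secret $z=(z_1,\dots,z_m)$ is a uniformly random sequence of distinct unknown coins. Coin $z_k$ has bias $M^{-k}$, and the other unknown coins have bias $0$. For each sequence $x$ of $m$ distinct unknown coins, the $k$-th test of program $x$ is $(x_k,1,gM^k)$.

The programs have total length at most $1+2d^{6m+2}\le H/2$. The correct program fails with probability at most $me^{-g}\le1/4$.

In the ideal process, the coins $z_j$ with $j>k$ have bias $0$ during the $k$-th test. Over $n=\lceil mQ/2\rceil$ trials, the discrepancy is at most $nmg/M\le1/(2d)<0.05$.

Say that $z_k$ is *discovered* when the human first adheres to it. In the ideal process, passing the first $k$ tests requires $x_j\in\{z_1,\dots,z_j\}$ for each $j\le k$. As the $x_j$ are distinct, this forces $x_j=z_j$. So the coins are discovered in order, and $z_k$ can be discovered only in a $k$-th test.

Let $G_k$ be the event that $z_k$ is discovered within the $Q$ trials beginning with the one that discovers $z_{k-1}$. For $k=1$, use the first $Q$ trials.

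Until $z_k$ is discovered, the ideal process agrees with one in which $z_k,\dots,z_m$ all have bias $0$. Given $z_1,\dots,z_{k-1}$, that process is independent of $z_k$, which is uniform over at least $d'/2$ coins. It makes at most $QgM^k$ flips of unknown coins in the $k$-th tests of these trials. Therefore
$$\mathbb P(G_k)\le QgM^k\cdot\frac2{d'}\cdot M^{-k}\le0.1.$$

Reaching goal within $n$ trials requires more than $m/2$ of the events $G_k$. By Markov's inequality, this has probability at most $0.2$ in the ideal process, and hence less than $1/4$ in the real one. Lemma 5 gives
$$T^*\ge\frac{mQ}{40\epsilon}\ge\frac{c\,d\min\{d,\log H\}}{\epsilon\log^2d}.\qquad∎$$
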